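\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{An Elementary Proof of Output-Positive Adaptive Regulation\\ for Parabolic PDE--ODE Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a simpler proof of a theorem of Jiang and Wang on a reaction--diffusion equation in cascade with a linear ODE, where the reaction coefficient and the ODE input gain are unknown within known bounds. For every square-integrable initial profile and positive initial output, and under their conditions on the design parameters, their adaptive boundary controller keeps the output positive and drives the state and the input exponentially to zero. The proof applies one integration-by-parts identity to two families of test functions. Odd powers of a cosine turn the heat equation into a chain of first-order lags, which gives safety. Odd powers of a linear function turn it into a chain of integrators, which gives exact identification. No theta-function identity, external unique continuation theorem, Lyapunov functional or inverse kernel is needed. We also prove that the closed loop has a unique global solution.
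\end{abstract}

\section{Introduction}
\subsection{Boundary control of parabolic PDEs}
Backstepping stabilizes a reaction--diffusion equation by mapping it to a damped heat equation through a Volterra transformation \cite{KS}. Krstic \cite{K} adapted the method to an ODE actuated through a diffusion process. For unknown coefficients, the batch least-squares identifier of \cite{KK} was carried over to reaction--diffusion equations in \cite{KKC} and to a parabolic PDE--ODE cascade in \cite{WK1}. These designs regulate the state without constraining the sign of the output.

\subsection{Safe adaptive control}
The non-overshooting design of Krstic and Bement \cite{KB} keeps an output positive by placing it at the end of a chain of first-order lags. It was combined with PDE backstepping for the Stefan problem in \cite{KoK}, and with batch identification for hyperbolic cascades in \cite{WK2}. Jiang and Wang \cite[Theorem~2]{JW} obtained the adaptive result for parabolic cascades.

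Their proof, the only one we know, has three parts. For safety, they expand the target system in eigenfunctions with a time-varying boundary input, rearrange the series into a convolution, and find the sign of its kernel from a product identity of Jacobi. For identification, they invoke the unique continuation theorem of \cite{SS}. For convergence, they use a Lyapunov functional and the inverse backstepping kernels.

\subsection{Main contribution}
The controller and the conditions on its parameters are those of \cite{JW}, with the same constants. Our contribution is the proof, which assumes no result of \cite{JW}.
\begin{enumerate}[label=\arabic*)]
\item The non-overshooting chain continues through the heat equation (Lemma~\ref{lem:pos}). This replaces Jacobi's identity and the rearrangement of series. The adaptive input error is discarded by its sign and is never differentiated.
\item Unique continuation reduces to the mean value theorem on a chain of integrators (Lemma~\ref{lem:zero}).
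\item After identification, the rescaled target state solves the heat equation with a constant input. Its boundedness gives convergence at every rate below the smallest design gain, with no Lyapunov analysis.
\end{enumerate}
The two appendices verify the backstepping transformation and the solvability of the closed loop, which \cite{JW} cites or takes for granted.

The statements of Lemmas~\ref{lem:pos} and~\ref{lem:zero} are classical. The first is a case of the maximum principle, which is applied to boundary inputs in \cite{MKK}. The chain that proves it is an analogue of the intertwinings with pure birth processes in \cite{DM,H}. The second is a Holmgren-type uniqueness statement. Its chain is the usual moment recursion for the heat equation (see \cite{CD}), dual to the power series used in motion planning \cite{LMR}.

\subsection{Notation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, $\|\cdot\|_\infty$ for the supremum norm, and $u[t]=u(\cdot,t)$. The row $C_i$ selects the $i$th coordinate of $\mathbb R^n$. For $j\ge0$, put $\omega_j=\frac\pi2+j\pi$ and $\varphi_j(x)=\cos(\omega_jx)$. The functions $\sqrt2\varphi_j$ form an orthonormal basis and $\langle1,\varphi_j\rangle=(-1)^j/\omega_j$, so $\sum_j\omega_j^{-2}=1/2$.

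\section{Problem Formulation}
The plant is
\begin{gather}
\dot Y(t)=AY(t)+Bu(0,t),\label{ode}\\
u_t=\varepsilon u_{xx}+\lambda u,\qquad u_x(0,t)=0,\qquad u(1,t)=U(t),\label{pde}
\end{gather}
where $x\in[0,1]$, $Y=[y_1,\dots,y_n]^\top$, $n\ge2$ and $B=bC_n^\top$. The matrix $A$ is in companion form: $C_iA=C_{i+1}$ for $i<n$, with an arbitrary last row. Both $A$ and $\varepsilon>0$ are known.

\textbf{Control objective.} Keep $y_1(t)\ge0$ for all $t\ge0$, and make $u$, $u_x$, $Y$ and $U$ decay exponentially as $t\to\infty$.

\begin{assumption}\label{a1}
The initial data satisfy $u[0]\in L^2(0,1)$ and $y_1(0)>0$.
\end{assumption}
\begin{assumption}\label{a2}
The parameter $\theta=(\lambda,b)$ lies in a known rectangle $\Theta=[\underline\lambda,\overline\lambda]\times[\underline b,\overline b]$ with $\underline b>0$.
\end{assumption}

Inputs are piecewise continuous. A solution of \eqref{pde} is a function $u\in C([0,\infty);L^2(0,1))$ that is classical on $[0,1)\times(0,\infty)$, is bounded on $[0,1)\times J$ for each compact $J\subset(0,\infty)$, and tends to $U(t)$ as $x\to1$ for almost every $t$. The state $Y$ is locally absolutely continuous on $[0,\infty)$.

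For $\psi\in C^2[0,1]$ with $\psi(1)=0$, every solution satisfies, in integrated form,
\begin{equation}\label{test}
\frac{d}{dt}\langle u[t],\psi\rangle=\langle u[t],\varepsilon\psi''+\lambda\psi\rangle+\varepsilon\psi'(0)u(0,t)-\varepsilon\psi'(1)U(t).
\end{equation}
To see this, multiply the PDE by $\psi(x)-\psi(a)$, integrate by parts twice on $(0,a)$, integrate over a compact time interval in $(0,\infty)$, and let $a\to1$ by bounded convergence.

\section{Nominal Safe Control}
\subsection{Transformation of the distal ODE}
For positive gains $\kappa_1,\dots,\kappa_n$ with $\kappa_n=c$, define
\[
R_1=C_1,\qquad R_{i+1}=R_i(A+\kappa_iI),\qquad z_i=R_iY\quad(1\le i\le n),\qquad K^\top=R_{n+1}/b.
\]
For $i\le n$, the row $R_i$ is $C_i$ plus a combination of $C_1,\dots,C_{i-1}$. Hence $Y\mapsto Z=[z_1,\dots,z_n]^\top$ is invertible, and
\begin{equation}\label{z}
\dot z_i=-\kappa_iz_i+z_{i+1}\quad(i<n),\qquad \dot z_n=-cz_n+b\big(u(0,t)+K^\top Y\big).
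\end{equation}
These are the non-overshooting coordinates of \cite{KB,JW}. The gains are chosen successively so that
\begin{equation}\label{kappa}
\kappa_i>\max\{0,\,-R_iAY(0)/z_i(0)\}\quad(i<n),\qquad \kappa_n=c>0.
\end{equation}
Since $z_1(0)=y_1(0)>0$ and $z_{i+1}=R_iAY+\kappa_iz_i$, every $z_i(0)$ is positive.

\subsection{PDE backstepping transformation}
Let $k$ and the row vector $r$ solve
\begin{equation}\label{kernel}
\begin{gathered}
\varepsilon(k_{xx}-k_{yy})=(\lambda+c)k,\qquad k(x,x)=-\frac{\lambda+c}{2\varepsilon}x,\qquad \varepsilon k_y(x,0)=-r(x)B,\\
\varepsilon r''=r(A+cI),\qquad r(0)=-K^\top,\qquad r'(0)=0.
\end{gathered}
\end{equation}
They are smooth and depend continuously on $\theta$ (Appendix~\ref{app:k}). Write $k_\ell,r_\ell$ for the kernels with $\ell\in\Theta$ in place of $\theta$, and set
\begin{align}
w_\ell(x,t)&=u(x,t)-\int_0^xk_\ell(x,y)u(y,t)\,dy-r_\ell(x)Y(t),\qquad w=w_\theta,\label{w}\\
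F_\ell(t)&=\langle k_\ell(1,\cdot),u[t]\rangle+r_\ell(1)Y(t).\notag
\end{align}
A \emph{heat solution with input $f$} is a solution of \eqref{pde} with $\lambda=0$ and $U=f$. The usual backstepping computation, reproduced in Appendix~\ref{app:k}, shows that for any input $U$,
\begin{equation}\label{target}
v=e^{ct}w\ \text{ is a heat solution with input }\ e^{ct}(U-F_\theta),\qquad \frac{d}{dt}\big(e^{ct}z_n\big)=b\,v(0,t).
\end{equation}

\subsection{Two chains for the heat equation}
In this subsection, $v$ is any heat solution and $f$ is its input. Taking $\psi=\varphi_j$ in \eqref{test} gives
\begin{equation}\label{modes}
\frac{d}{dt}\langle v[t],\varphi_j\rangle=-\varepsilon\omega_j^2\langle v[t],\varphi_j\rangle+(-1)^j\varepsilon\omega_jf(t).
\end{equation}
Thus $v[0]$ and $f$ determine $v$. For a constant input $a$ and any $v[0]\in L^2(0,1)$, the solution is
\begin{equation}\label{series}
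v(x,t)=a+2\sum_{j\ge0}\langle v[0]-a,\varphi_j\rangle e^{-\varepsilon\omega_j^2t}\varphi_j(x).
\end{equation}

\begin{lemma}\label{lem:pos}
Let $\tau>0$. If $v[0]\ge0$ and $f\ge0$ on $(0,\tau)$, then $v(0,\tau)\ge0$.
\end{lemma}
\begin{proof}
Put $\psi_j(x)=\cos^{2j+1}(\pi x/2)$ and $h_j(t)=\langle v[t],\psi_j\rangle$. For $j\ge1$ we have $\psi_j''=-\omega_j^2\psi_j+j\pi\omega_j\psi_{j-1}$ and $\psi_j'(0)=\psi_j'(1)=0$. Therefore \eqref{test} gives
\[
\dot h_0=-\varepsilon\omega_0^2h_0+\varepsilon\omega_0f,\qquad
\dot h_j=-\varepsilon\omega_j^2h_j+\varepsilon j\pi\omega_jh_{j-1}\quad(j\ge1).
\]
As $h_j(0)\ge0$, induction yields $h_j\ge0$ on $[0,\tau]$. The probability densities $\psi_j/\langle1,\psi_j\rangle$ concentrate at $x=0$, and $v[\tau]$ is bounded and continuous. Hence $v(0,\tau)=\lim_jh_j(\tau)/\langle1,\psi_j\rangle\ge0$.
\end{proof}

\begin{lemma}\label{lem:zero}
Let $\tau>0$. If $v(0,t)=0$ on $(0,\tau)$, then $v[t]=0$ on $[0,\tau]$ and $f=0$ almost everywhere on $(0,\tau)$.
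\end{lemma}
\begin{proof}
Put
\[
m_j(t)=\frac{\langle v[t],(1-x)^{2j+1}\rangle}{\varepsilon^{j+1}(2j+1)!}.
\]
On $(0,\tau)$, \eqref{test} gives $\dot m_0=f$ and $\dot m_{j+1}=m_j$. So $m_j$ is the $N$th derivative of $m_{j+N}$. Fix $j$ and $[s,s+\sigma]\subset(0,\tau)$ with $\sigma>0$. By the mean value theorem for $N$th differences, this interval contains a point $\xi$ with
\[
m_j(\xi)=\Big(\frac N\sigma\Big)^N\sum_{i=0}^N(-1)^{N-i}\binom Ni m_{j+N}\Big(s+\frac{i\sigma}N\Big).
\]
With $V=\max_{[0,\tau]}\|v[t]\|$, it follows that
\[
\min_{[s,s+\sigma]}|m_j|\le\Big(\frac{2N}{\sigma}\Big)^N\frac{V}{\varepsilon^{j+N+1}(2N)!}\longrightarrow0\qquad(N\to\infty),
\]
because $(2N)!\ge N^NN!$. Thus the continuous function $m_j$ has a zero in every subinterval, and so vanishes on $[0,\tau]$. In particular, $f=\dot m_0=0$ almost everywhere. Moreover, $(1-x)v[t]$ is orthogonal to all polynomials in $(1-x)^2$. These are dense in $C[0,1]$, so $v[t]=0$.
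\end{proof}

\subsection{Selection of the safety margin}
Following \cite{JW}, define for $t>0$
\[
D(t)=1-2\sum_{j\ge0}\frac{(-1)^j}{\omega_j}e^{-\varepsilon\omega_j^2t},\qquad
S(t)=\sum_{j\ge0}\frac{1-e^{-\varepsilon\omega_j^2t}}{\omega_j^2}.
\]
By \eqref{series}, $D$ is the value at $x=0$ of the heat solution with initial state $0$ and input $1$. Lemma~\ref{lem:pos} gives $D\ge0$, and Lemma~\ref{lem:zero} then gives $\int_0^\tau D>0$ for every $\tau>0$. The series $S$ is dominated by $\sum_j\omega_j^{-2}$, so it increases continuously and strictly from $0$ to $1/2$. Set
\[
W=\max_{\ell\in\Theta}\|w_\ell[0]\|,\qquad \alpha=\frac{\sqrt2\,W}{\varepsilon},\qquad \rho=\frac{z_n(0)}{\overline b}>0.
\]
If $\alpha/2>\rho$, let $\tau_M>0$ be the unique solution of $\alpha S(\tau_M)=\rho$. The margin $M$ is required to satisfy
\begin{equation}\label{M}
M>\begin{cases}0,&\alpha/2\le\rho,\\[2pt]
(\alpha/2-\rho)\big/\int_0^{\tau_M}D,&\alpha/2>\rho.\end{cases}
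\end{equation}

\subsection{Result for the nominal control}
We allow a nonnegative surplus in the input for a finite time, so that one argument serves both the nominal and the adaptive controller.

\begin{theorem}\label{th:nom}
Let Assumptions~\ref{a1} and~\ref{a2} and conditions \eqref{kappa} and \eqref{M} hold. Let $(u,Y)$ solve \eqref{ode}--\eqref{pde} with
\[
U(t)=F_\theta(t)+Me^{-ct}+\eta(t),
\]
where $\eta\ge0$ is piecewise continuous and vanishes on some interval $[T,\infty)$. Then, for every $0<\gamma<\min_i\kappa_i$:
\begin{enumerate}[label=\arabic*)]
\item $\|u[t]\|_\infty+\|u_x[t]\|_\infty+|Y(t)|=O(e^{-\gamma t})$ as $t\to\infty$.
\item $y_1(t)\ge y_1(0)e^{-\kappa_1t}$ for all $t\ge0$.
\item $U(t)=O(e^{-\gamma t})$ as $t\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{target}, $v=e^{ct}w$ is a heat solution with input $M+e^{ct}\eta$.

(1) From time $T$ on, this input is constant. Formula \eqref{series}, started at $T$, shows that $v$ and $v_x$ are uniformly bounded for $t\ge T+1$. Hence $w$ and $w_x$ are $O(e^{-ct})$, uniformly in $x$. The triangular system \eqref{z} has eigenvalues $-\kappa_i$ and forcing $bw(0,t)$, so $Z$ and $Y$ are $O(e^{-\gamma t})$. Gronwall's inequality in $x$, applied to \eqref{w}, gives
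\[
\|u[t]\|_\infty\le e^{\max|k|}\,\|w[t]+rY(t)\|_\infty=O(e^{-\gamma t}).
\]
The same rate follows for $u_x=w_x+k(x,x)u+\int_0^xk_xu\,dy+r'Y$.

(2) Let $\underline v$ be the solution \eqref{series} with input $M$ and initial state $w[0]$. Lemma~\ref{lem:pos} applied to $v-\underline v$, together with $|\langle w[0],\varphi_j\rangle|\le W/\sqrt2$, gives
\[
v(0,t)\ge\underline v(0,t)\ge MD(t)-\sqrt2\,W\sum_{j\ge0}e^{-\varepsilon\omega_j^2t}\qquad(t>0).
\]
Integrating, and using \eqref{target} and $z_n(0)/b\ge\rho$, we obtain
\[
\frac{e^{ct}z_n(t)}b\ge\rho+M\int_0^tD-\alpha S(t).
\]
As in \cite{JW}, condition \eqref{M} makes the right-hand side nonnegative. This is clear if $\alpha S(t)\le\rho$. Otherwise $\alpha/2>\rho$ and $t>\tau_M$, so $M\int_0^tD>\alpha/2-\rho>\alpha S(t)-\rho$. Thus $z_n\ge0$. Now \eqref{z} gives $z_i(t)\ge z_i(0)e^{-\kappa_it}>0$ successively for $i=n-1,\dots,1$, and $z_1=y_1$.

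(3) For $t\ge T$ we have $U=F_\theta+Me^{-ct}$, so this follows from (1).
\end{proof}

\begin{remark}
The case $\Theta=\{\theta\}$, $\eta=0$ gives the nominal result \cite[Theorem~1]{JW}.
\end{remark}

\section{Safe Adaptive Control}
\subsection{Batch least-squares identifier}
Fix a period $T>0$, an integer $\widetilde N\ge1$ and an initial estimate $\hat\theta(0)$, and let $t_i=iT$. The update at $t_{i+1}$ uses the window $J=[\mu,t_{i+1}]$, where $\mu=\max\{0,t_{i+1}-\widetilde NT\}$. For $j\ge1$ and $t\in J$, put $s_j(t)=\langle u[t],\sin(j\pi x)\rangle$ and
\begin{align*}
g_j(t)&=\int_\mu^ts_j\,d\tau,&
p_j(t)&=s_j(t)-s_j(\mu)+\varepsilon j\pi\int_\mu^t\big(j\pi s_j+(-1)^jU-u(0,\tau)\big)d\tau,\\
q_b(t)&=\int_\mu^tu(0,\tau)\,d\tau,&
p_b(t)&=y_n(t)-y_n(\mu)-\int_\mu^tC_nAY\,d\tau.
\end{align*}
The estimate $\hat\theta(t_{i+1})$ is the point $\ell\in\Theta$ nearest to $\hat\theta(t_i)$ that satisfies the normal equations
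\[
\int_Jp_jg_j=\ell_1\int_Jg_j^2\quad(j\ge1),\qquad \int_Jp_bq_b=\ell_2\int_Jq_b^2.
\]
By \eqref{test} with $\psi=\sin(j\pi x)$ we have $p_j=\lambda g_j$, and by \eqref{ode} we have $p_b=bq_b$. The normal equations therefore read
\begin{equation}\label{normal}
(\ell_1-\lambda)\int_Jg_j^2=0\quad(j\ge1),\qquad(\ell_2-b)\int_Jq_b^2=0.
\end{equation}
Their solution set in $\Theta$ is closed and convex and contains $\theta$, so the update is well defined.

\subsection{Safe adaptive controller}
The controller of \cite{JW} is
\begin{equation}\label{U}
U(t)=Me^{-ct}+\begin{cases}\max_{\ell\in\Theta}F_\ell(t),&0\le t<T,\\[2pt]
F_{\hat\theta(t_i)}(t),&t_i\le t<t_{i+1},\ i\ge1.\end{cases}
\end{equation}
Let $\check\theta$ be a maximizer of $\ell\mapsto F_\ell(0)$. Besides \eqref{M}, the margin is required to satisfy
\begin{equation}\label{M1}
M\ne-r_{\check\theta}(1)Y(0).
\end{equation}

\begin{lemma}\label{lem:id}
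Under Assumption~\ref{a2} and \eqref{M1}, every solution of \eqref{ode}, \eqref{pde}, \eqref{U} has $\hat\theta(t_i)=\theta$ for all $i\ge1$.
\end{lemma}
\begin{proof}
Suppose that $u(0,t)=0$ on $(0,T)$. Lemma~\ref{lem:zero}, applied to $e^{-\lambda t}u$, gives $u[0]=0$ and $U=0$ almost everywhere on $(0,T)$. The input is continuous on $[0,T)$, since $\max_\ell F_\ell$ is a Lipschitz function of $(u[t],Y(t))\in L^2(0,1)\times\mathbb R^n$. Hence $0=U(0)=M+r_{\check\theta}(1)Y(0)$, contrary to \eqref{M1}.

So $u(0,\tau)\ne0$ for some $\tau\in(0,T)$, and we finish as in \cite{WK1,JW}. On the first window $J=[0,T]$ we have $\dot q_b(\tau)\ne0$. By continuity in $x$ we also have $u[\tau]\ne0$, so $\dot g_j(\tau)=s_j(\tau)\ne0$ for some $j$. Thus \eqref{normal} forces $\hat\theta(t_1)=\theta$. Each later update returns $\theta$, which is feasible and at distance zero from the previous estimate.
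\end{proof}

\subsection{Result for the adaptive control}
Conditions \eqref{kappa}, \eqref{M} and \eqref{M1} are conditions (29), (31), (91) and (73) of \cite{JW}. The following statement therefore contains \cite[Theorem~2]{JW}.

\begin{theorem}\label{th:ad}
Let Assumptions~\ref{a1} and~\ref{a2} and conditions \eqref{kappa}, \eqref{M} and \eqref{M1} hold. Then the closed loop \eqref{ode}, \eqref{pde}, \eqref{U} has a unique solution on $[0,\infty)$, and for every $0<\gamma<\min_i\kappa_i$:
\begin{enumerate}[label=\arabic*)]
\item $\|u_x[t]\|^2+\|u[t]\|^2+|Y(t)|^2=O(e^{-2\gamma t})$ as $t\to\infty$, and the same holds with supremum norms.
\item $y_1(t)\ge y_1(0)e^{-\kappa_1t}>0$ for all $t\ge0$.
\item $U(t)=O(e^{-\gamma t})$ as $t\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Existence and uniqueness are proved in Appendix~\ref{app:wp}. Put $\eta=U-F_\theta-Me^{-ct}$. On $[0,T)$ we have $\eta=\max_\ell F_\ell-F_\theta\ge0$, because $\theta\in\Theta$. On $[T,\infty)$ we have $\eta=0$ by Lemma~\ref{lem:id}. Theorem~\ref{th:nom} now gives all three properties.
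\end{proof}

\begin{remark}
By continuity, $\|u[t]\|+|Y(t)|\le Ce^{-\gamma t}$ for all $t\ge0$, with $C$ depending on the data and on $\gamma$. The estimate for $u_x$ is necessarily asymptotic, since $u[0]$ need not lie in $H^1(0,1)$.
\end{remark}

\section{Conclusion and Future Work}
We have reproved the theorem of Jiang and Wang under its original hypotheses from the identity \eqref{test}. A chain of lags shows that extra input cannot harm safety, and a chain of integrators shows that the first data window determines both parameters. Since the controller is unchanged, we refer to \cite[Section~5]{JW} for simulations. Both families of test functions rely on constant coefficients, and spatially varying coefficients are not treated here.

\appendix
\section*{Appendix}
\section{The kernels and the target system}\label{app:k}
Put $\nu=(\lambda+c)/\varepsilon$ and define
\begin{gather*}
r(x)=-K^\top\sum_{j\ge0}\frac{x^{2j}(A+cI)^j}{\varepsilon^j(2j)!},\qquad \beta(x)=\frac{r(x)B}{\varepsilon},\qquad
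E(x,y)=\sum_{j\ge0}\frac{\nu^j(x^2-y^2)^j}{4^j(j!)^2},\\
k(x,y)=-E_x(x,y)+\int_0^{x-y}\beta(s)E(x-s,y)\,ds.
\end{gather*}
The term $-E_x$ is the Bessel kernel of \cite{KS}. These functions are smooth in $(x,y,\lambda,b)$ for $b>0$, and $r$ satisfies its equations in \eqref{kernel} term by term. Termwise differentiation also gives
\[
E_{xx}-E_{yy}=\nu E,\quad E_y(x,0)=0,\quad E(x,x)=1,\quad E_x(x,x)=-E_y(x,x)=\nu x/2.
\]
Hence $k(x,x)=-\nu x/2$, $k_y(x,0)=-\beta(x)$ and
\[
k_{xx}-k_{yy}-\nu k=\beta(x-y)\,(E_x+E_y)(y,y)=0.
\]
This proves \eqref{kernel}.

Next, differentiate \eqref{w} with $\ell=\theta$ at $x<1$, $t>0$, and integrate $\int_0^xku_{yy}\,dy$ by parts twice:
\begin{align*}
w_t-\varepsilon w_{xx}+cw={}&\Big(\lambda+c+2\varepsilon\frac d{dx}k(x,x)\Big)u+\int_0^x\big(\varepsilon k_{xx}-\varepsilon k_{yy}-(\lambda+c)k\big)u\,dy\\
&-\big(\varepsilon k_y(x,0)+rB\big)u(0,t)+\big(\varepsilon r''-r(A+cI)\big)Y.
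\end{align*}
Each term vanishes by \eqref{kernel}. Also $w_x(0,t)=0$, $w(1,t)=U-F_\theta$ and $w(0,t)=u(0,t)+K^\top Y$, and $w$ inherits the regularity required of a solution. Together with \eqref{z}, this proves \eqref{target}.

\section{Existence and uniqueness}\label{app:wp}
\emph{Prescribed input.} For piecewise continuous $f$, recall the classical half-line solution \cite{C}
\[
P(\xi,t)=\int_0^t\frac{\xi\,e^{-\xi^2/(4\varepsilon s)}}{\sqrt{4\pi\varepsilon s^3}}\,f(t-s)\,ds.
\]
It is smooth and solves $P_t=\varepsilon P_{\xi\xi}$ for $\xi>0$. It satisfies $|P|\le\operatorname{erfc}(\xi/\sqrt{4\varepsilon t})\sup_{[0,t]}|f|$, and it tends to $f(t)$ as $\xi\to0$ at each continuity point $t>0$. The sum
\[
\sum_{j\ge0}(-1)^j\big[P(2j+1-x,t)+P(2j+1+x,t)\big]
\]
converges with its derivatives by Gaussian decay, is even in $x$, and telescopes to $f(t)$ as $x\to1$. It is thus the heat solution with input $f$ and initial state $0$. Take $f=e^{-\lambda t}U$ and add \eqref{series} with $a=0$ and initial state $u[0]$. The value of this series at $x=0$ is integrable in time, since $\sum_j\omega_j^{-2}<\infty$. Multiplying by $e^{\lambda t}$ gives $u$, and \eqref{ode} then gives $Y$. Uniqueness follows from \eqref{modes}.

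\emph{Feedback.} Suppose that two inputs agree before time $s$ and differ by at most $d$ on $[s,s+\tau]$, where $\tau\le1$. Let $u,\tilde u$ be their solutions with the same initial data. Then $v[t]=e^{-\lambda t}(u-\tilde u)[s+t]$ is a heat solution with $v[0]=0$, and its input is bounded by $d'=e^{|\lambda|}d$ on $[0,\tau]$. For $0<t\le\tau$, \eqref{modes} and Parseval's identity give $\|v[t]\|^2\le2S(\tau)d'^2$, and Lemma~\ref{lem:pos} applied to $d'\pm v$ gives $|v(0,t)|\le d'$. So on $[s,s+\tau]$ the two states differ in $L^2(0,1)\times\mathbb R^n$ by at most
\[
C\big(\sqrt{S(\tau)}+\tau\big)d,
\]
where $C$ depends only on the plant.

The functionals $F_\ell$, $\ell\in\Theta$, and their maximum are globally Lipschitz in the state, with a common constant. Let $[s,s+\tau]\subset[t_i,t_{i+1}]$, and fix the input before $s$. Send each continuation $U\in C[s,s+\tau]$ to the right-hand side of \eqref{U} along its solution, using the branch for $[t_i,t_{i+1})$. Since $S(\tau)\to0$ as $\tau\to0$, this map is a contraction for all small $\tau$, independently of $s$, $i$ and the data. Its unique fixed points on successive intervals give the unique closed-loop solution on $[0,\infty)$. The same argument applies to the nominal feedback $U=F_\theta+Me^{-ct}$.

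\end{document}
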